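# One Pass Is Enough: Identifiability and Optimal Rates for Label-Free Drive-by Damage Diagnosis

Claude

*Autonomous unpublished manuscript*

## Abstract

Drive-by monitoring diagnoses a bridge from the vibration of a vehicle that crosses it. Recent methods attempt this on bridges with no labeled data, and they find damage much easier to detect and localize than to quantify. However, it has not been known whether the vehicle's record determines the damage when both the bridge and its road surface are unknown, or whether the gap between the tasks is a defect of the algorithms.

We answer both questions for a damped sprung mass crossing an undamped Euler–Bernoulli beam, with Brownian road roughness and white sensor noise. One pass, at any speed, almost surely determines the mass density and the flexural rigidity as functions of position, together with the number and locations of all point-mass damages. We characterize exactly when it also determines their severities. It does so for one damage and for almost every placement of several, but not for mirror-symmetric placements. For an unknown uniform beam with at most one damage and a sensor of bandwidth $\Omega$, we find the minimax errors: $e^{-\Theta(\sqrt\Omega)}$ for detection, $\Omega^{-3/4}$ for localization ($\Omega^{-5/4}$ away from midspan), and $\Omega^{-1/4}$ for quantification. Labels, a healthy baseline and a survey of the road improve none of these rates.

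## 1. Introduction

Bridges are too numerous to instrument one by one. Drive-by bridge health monitoring places the sensors on a vehicle instead, and relies on vehicle-bridge interaction (VBI) to carry information about the structure (Yang et al. 2004). To scale, it must work on bridges for which no damage labels exist.

Liu et al. (2021) approached this problem through multi-task unsupervised domain adaptation. They represented damage by an attached mass and searched for features that predict it on different bridges. Their average scores were 95% for detection, 93% for localization and 48% for quantification, and they divided the tasks into easy and hard ones empirically. Their risk bound, like that of Ben-David et al. (2010), contains the error of the best predictor shared by both bridges. It therefore leaves open whether a good shared predictor exists. Later transfer methods (e.g., Dubey and Mukhopadhyay 2026) and model-based methods (McGetrick et al. 2015; Li et al. 2020) are validated by simulation or experiment. Bakeer (2026) studies identifiability of beam stiffness after linearization.

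Rigorous inverse results use other data. A beam can be recovered from spectra for three different end conditions (Barcilon 1982), while one spectrum is insufficient (Gottlieb 1987). Frequency shifts locate a small mass on a known beam up to symmetry (Morassi and Dilena 2002). One passive measurement by fixed sensors can determine a wave speed (Helin et al. 2014; Feizmohammadi 2025). Jaming and Komornik (2020) recover the state of a known beam from a moving point. Reiß et al. (2023) estimate a change point in a stochastic heat equation from measurements throughout the domain.

The drive-by problem poses two further challenges:

1) **Unknown road and unknown bridge:** There is one scalar record on a finite time interval, and there are three unknown functions: density, rigidity and road profile. Two vehicles or repeated passes are commonly used to cancel the road (Yang et al. 2012; Zhan et al. 2020).

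2) **Unequal visibility of the tasks:** At high frequency an attached mass acts as a pinned support, whatever its size. Severity thus disappears from the leading-order mode shapes.

To address the first challenge, we treat the rough road as a source that excites every mode. The moving vehicle sees each standing wave as two coherent, Doppler-shifted signals, and their correlation reveals the mode's frequency and shape. To address the second, we track the bounded frequency shifts through which severity survives.

This paper makes three contributions:

1) We bound the statistical distance between two bridges from above and below by modal differences, for the fully coupled VBI system (Theorem 1).

2) We determine exactly what one pass identifies, using one rule for all bridges (Theorem 2). To our knowledge, this is the first global identifiability theorem for drive-by monitoring.

3) We find the minimax rates of all three tasks and attain them with one label-free estimator (Theorem 3).

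Section 2 describes the model, and Sections 3–5 present the three theorems. Section 6 discusses them and Section 7 concludes. The Appendix contains the technical proofs.

## 2. The vehicle-bridge interaction system on an unknown road

### 2.1 Equations of motion

A *bridge* $B$ of span $L$ consists of a mass per unit length $\rho$ and a flexural rigidity $a$, both positive and in $C^3[0,L]$, and of $J\ge0$ attached masses $q_j>0$ at points $0<\ell_1<\dots<\ell_J<L$. The masses are the damage surrogate of Liu et al. (2021), and distributed stiffness loss is included in $a$. Put $\ell_0=0$, $\ell_{J+1}=L$ and $\mu=\rho\,dx+\sum_jq_j\delta_{\ell_j}$.

The vehicle has constant speed, which we make equal to 1 by choosing the unit of time. With gravity $g_0$, the deflection $y$ and the vehicle displacement $u$ satisfy, for $0\le t\le L$,

$$\mu y_{tt}+(ay_{xx})_{xx}=-m_v(g_0+\ddot u)\,\delta_{x=t},\qquad y=y_{xx}=0\ \text{ at }x=0,L,$$

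$$m_v\ddot u+c_v(\dot u-\dot z)+k_v(u-z)=0,\qquad z(t)=y(t,t)+r(t),$$

with zero initial data. The road is $r=r_0+\sigma W$. Here $r_0\in H^1$ is arbitrary with $r_0(0)=0$, and $W$ is a Brownian motion, which has the inverse-square spectrum of ISO 8608. The *record* is $Y=\ddot u+\sigma_0\dot W_0$, where $W_0$ is an independent Brownian motion. The positive constants $L,m_v,c_v,k_v,\sigma,\sigma_0$ are known. The bridge and the road are unknown.

Let $\mathcal B_M$ be the set of bridges with

$$\rho,a\ge1/M,\qquad \|\rho\|_{C^3},\|a\|_{C^3}\le M,\qquad 1/M\le q_j\le M,\qquad \ell_{j+1}-\ell_j\ge1/M.$$

We also take $\|r_0'\|\le M$. Every bridge and every $r_0$ satisfy these conditions for some $M$. Constants $c,C>0$ depend only on $M$ and the known constants. We write $\|\cdot\|$ for the $L^2$ or operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. A tilde marks a second bridge.

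### 2.2 Characterizing the modes

Let $\phi_n$ be the modes, orthonormal in $L^2(\mu)$, with frequencies $\omega_n=k_n^2$ in increasing order. Define

$$\xi(x)=\int_0^x(\rho/a)^{1/4},\quad b=(\rho^3a)^{-1/8},\quad \xi_j=\xi(\ell_j),\quad \tau_j=\xi_{j+1}-\xi_j,\quad \Lambda=\xi(L).$$

For $k>0$, let $U_k$ be the continuous function on $[0,\Lambda]$ that solves $U''+k^2U=0$ between the $\xi_j$, with

$$U(0)=0,\qquad U'(0)=k,\qquad U'(\xi_j+)-U'(\xi_j-)=-2kU(\xi_j)\quad(1\le j\le J).$$

We call $k$ a *root* if $U_k(\Lambda)=0$. Note that $U_k$ does not depend on the severities.

**Lemma 1.** *There is $n_0$ such that the following hold on $\mathcal B_M$.*

*(a) $k_n\asymp n$, and $k_n/n\to\pi/\Lambda$ for each bridge. For $n\ge n_0$, $k_n-k_{n-1}\ge c$.*

*(b) $|\phi_n|\le C$, $|\phi_n'|\le Cn$, $\|\phi_n''\|\le Cn^2$ and $|\phi_n(\ell_j)|\le C/n$.*

*(c) For $n\ge n_0$, $U_{k_n}(\Lambda)=O(1/n)$, and there are real $A_n$ with $|A_n|\asymp1$ such that*

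$$\|\phi_n-A_nb\,U_{k_n}\circ\xi\|_{L^1}\le C/n,\qquad q_jk_nb(\ell_j)\phi_n(\ell_j)=4A_nU_{k_n}(\xi_j)+O(1/n).$$

*(d) For $1\le j\le J+1$, the zeros of $k\mapsto U_k(\xi_j)$ have density $\xi_j/\pi$, and every large $k$ is within $C|U_k(\xi_j)|$ of one of them.*

*Proof.* See Appendix A.

In particular, each $k_n$ is within $O(1/n)$ of its own root, and the roots left over have density zero. We write

$$A_nb\,U_{k_n}\circ\xi=2\operatorname{Re}(\alpha_ne^{ik_n\xi}).$$

Here $|\alpha_n|\asymp1$, and $\alpha_n/b$ is constant between the masses, with a jump of modulus $|A_nU_{k_n}(\xi_j)|$ at $\ell_j$. Normalization gives $2\int\rho|\alpha_n|^2\to1$.

**Lemma 2.** *Let $B,\tilde B\in\mathcal B_M$ have the same $J$. Put*

$$\eta=\|\rho-\tilde\rho\|_\infty+\|a-\tilde a\|_\infty+\max_j|\ell_j-\tilde\ell_j|,\qquad \varepsilon_n=n^2\eta+\max_j|q_j-\tilde q_j|.$$

*For $n\ge n_0$ and a suitable sign of $\tilde\phi_n$, we have $|\omega_n-\tilde\omega_n|+n\|\phi_n-\tilde\phi_n\|\le C\varepsilon_n$.*

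*Proof.* See Appendix A.

### 2.3 The distribution of the record

For $n\in\mathbb Z\setminus\{0\}$, put $e_n(t)=\phi_{|n|}(t)e^{i\omega_nt}$, where $\omega_{-n}=-\omega_n$. On $L^2(0,L)$ let $Sf=\frac12\sum_n\langle f,e_n\rangle e_n$. By Duhamel's formula, a moving load $-f(t)\delta_{x=t}$ gives $\frac{d}{dt}y(t,t)=-(K+K_1)f$. The operators $K$ and $K_1$ have kernels

$$1_{s<t}\sum_{n\ge1}\phi_n(t)\phi_n(s)\cos\omega_n(t-s),\qquad 1_{s<t}\sum_{n\ge1}\phi_n'(t)\phi_n(s)\frac{\sin\omega_n(t-s)}{\omega_n}.$$

The vehicle equation gives $\dot z=(m_v/c_v)(\mathrm{Id}+V)\ddot u$, where $V$ is a known Volterra operator with bounded kernel. Hence

$$\mathcal A\ddot u=\frac{c_v}{m_v}\dot r-c_vg_0(K+K_1)1,\qquad \mathcal A=\mathrm{Id}+V+c_v(K+K_1).\tag{1}$$

An operator is *causal* if it preserves $L^2(t,L)$ for every $t$.

**Lemma 3.** *On $\mathcal B_M$, the series for $S$ and $K$ converge strongly, $K+K^*=S$ and $\|K_1\|_2\le C$. For every interval $I$,*

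$$\|1_IS1_I\|+\|1_IK1_I\|\le C|I|^{1/2}.$$

*The operator $\mathcal A$ has a causal inverse of norm at most $C$.*

*Proof.* See Appendix B.

Thus (1) extends from smooth roads to Brownian roads by continuity. With $\kappa=c_v\sigma/m_v$, the record is the generalized Gaussian process

$$Y=\bar Y+\kappa\mathcal A^{-1}\dot W+\sigma_0\dot W_0.$$

Its mean satisfies $\|\bar Y\|\le C$, and its covariance is $\Sigma_B=\kappa^2\mathcal A^{-1}(\mathcal A^{-1})^*+\sigma_0^2\,\mathrm{Id}$.

Some assumption on the road is necessary. By (1), any bridge can produce any acceleration if the road is chosen freely.

## 3. An information bound for a single pass

A sensor of bandwidth $\Omega=N^2$ observes $Y_N=PY$, where $P$ projects onto the functions $\sin(i\pi t/L)$ with $i\pi/L\le\Omega$. We measure the distance between bridges by

$$d_N=\|P(\Sigma_B-\Sigma_{\tilde B})P\|_2,\qquad d_N^+=\|P(\mathcal A^{-1}-\tilde{\mathcal A}^{-1})\|_2.$$

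Hilbert–Schmidt distances play a similar role in statistics for stochastic PDEs (Altmeyer et al. 2022; Pasemann and Reiß 2025).

For large $n$, let $m=m(n)$ minimize $|\tilde\omega_m-\omega_n|$. Put $\Delta_n=\tilde\omega_m-\omega_n$, $\beta_n=\tilde\alpha_me^{i(\tilde k_m\tilde\xi-k_n\xi)}$ and

$$\gamma_n=\sup_{g,h}\Big|\iint g(s)h(t)\big[\alpha_n(s)\alpha_n(t)-\beta_n(s)\beta_n(t)e^{i\Delta_n(t-s)}\big]\,ds\,dt\Big|.\tag{2}$$

The supremum is over 1-Lipschitz functions on $\mathbb R$ supported in a common subinterval of $[0,L]$ of length $\delta_0$. Here $\delta_0\le1/M$ is a sufficiently small constant.

**Theorem 1.** *For $B,\tilde B\in\mathcal B_M$, $N\ge1$ and any signs of the modes,*

$$c\sum_{C\le n\le cN}\gamma_n^2\le1+d_N^2,\qquad d_N\le Cd_N^+,\tag{3}$$

$$(d_N^+)^2\le C+C\sum_{n\le CN}\min\big(1,\ |\omega_n-\tilde\omega_n|+\|\phi_n-\tilde\phi_n\|\big)^2.\tag{4}$$

*Proof.* See Appendix C.

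The theorem has two implications:

1) **Every mode contributes.** The sums carry no weight that decays with $n$. A pass provides one measurement of each mode in the band, with noise of order one.

2) **Each contribution is bounded.** In particular, $(d_N^+)^2\le CN$. Modal differences that are square-summable give only a bounded distance.

To turn distance into a decision, we use the following inequality. For a real symmetric $X=PXP$ with $\|X\|\le C$,

$$\Pr\nolimits_B\big(|\langle Y_NY_N^\top-P\Sigma_BP,X\rangle|\ge t\big)\le C\exp\big(-c\min(t^2/\|X\|_2^2,\ t)\big).\tag{5}$$

For $\bar Y=0$ this is the Hanson–Wright inequality (Rudelson and Vershynin 2013). Adding the bounded mean changes a probability $p$ to at most $C\sqrt p$, by Cauchy–Schwarz applied to the likelihood ratio.

## 4. A single diagnosis rule for all bridges

Write $B\sim\tilde B$ if the bridges have the same $\rho$, $a$, $J$ and $\ell_1,\dots,\ell_J$, and if

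$$G(k):=\sum_{j=1}^J\Big(\frac1{q_j}-\frac1{\tilde q_j}\Big)\frac{U_k(\xi_j)^2}{b(\ell_j)^2}=0\quad\text{at every root }k.$$

This is an equivalence relation. Let $[B]$ be the class of $B$.

**Theorem 2.**

*(a) There is a map $\Phi$, depending only on the known constants, such that $\Phi(Y)=[B]$ almost surely, for every bridge $B$ and every $r_0$. In particular, one pass determines $\rho$, $a$, $J$ and all damage locations.*

*(b) If $B\sim\tilde B$, the laws of their records are mutually absolutely continuous. Hence no rule identifies more than $[B]$ almost surely.*

*(c) We have $[B]=\{B\}$ if $J\le1$, or if $\tau_0,\dots,\tau_J$ are rationally independent. The latter holds for almost every placement of the damages. If $J\ge2$ and $\tau_j=\tau_{J-j}$ for all $j$, then $[B]$ is infinite.*

The next four subsections give the proof.

### 4.1 Changing only the severities

Testing each bridge's eigenvalue equation against a mode of the other gives

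$$(\omega_n^2-\tilde\omega_m^2)\int\phi_n\tilde\phi_m\,d\tilde\mu=\omega_n^2\int\phi_n\tilde\phi_m\,d(\tilde\mu-\mu)+\int(a-\tilde a)\phi_n''\tilde\phi_m''.\tag{6}$$

Suppose that only the severities differ. By Lemma 2, $\omega_n-\tilde\omega_n=O(1)$, and both $\|\phi_n-\tilde\phi_n\|$ and $k_n-\tilde k_n$ are $O(1/n)$. Taking $m=n$ in (6) and using Lemma 1(c),

$$\omega_n-\tilde\omega_n=8A_n\tilde A_nG(k_n)+O(1/n).\tag{7}$$

If $B\sim\tilde B$, then $G(k_n)=O(1/n)$, because $G$ is Lipschitz and $k_n$ is within $O(1/n)$ of a root. By Theorem 1, $d_N$ is bounded, so $\Sigma_B-\Sigma_{\tilde B}$ is Hilbert–Schmidt. Both covariances are bounded above and below, and both means lie in $L^2$. These conditions imply equivalence by the Feldman–Hájek theorem (Bogachev 1998). This proves (b).

### 4.2 Separating two bridges

We show that

$$d_N(B,\tilde B)^2=o(N)\quad\Longrightarrow\quad B\sim\tilde B.\tag{8}$$

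By (3), $\gamma_n\to0$ along a set $\mathcal N$ of density one. Limits below are taken along $\mathcal N$. For a fixed nonnegative bump $g$ supported away from the masses, $|\int g\alpha_n|$ is bounded below. By (2), so are both numbers $|\int g\beta_ne^{\pm i\Delta_nt}|$ for large $n$.

*The ratio $\rho/a$.* Suppose $\xi'\ne\tilde\xi'$ on a closed interval supporting such a bump. Since $\tilde k_m/k_n\to1$, the function $\tilde k_m\tilde\xi'-k_n\xi'$ has fixed sign and size of order $n$ there. For one choice of sign, the phase of $\beta_ne^{\pm i\Delta_nt}$ has a derivative at least as large. The corresponding integral tends to zero, a contradiction. Hence $\xi=\tilde\xi$.

*The functions $\rho$ and $a$.* The two phase derivatives are now $\pm\Delta_n(1+O(1/n))$. The same argument shows that $\Delta_n$ is bounded, so $\tilde k_m-k_n\to0$. Every subsequence therefore has a further subsequence along which $(\alpha_n,\beta_n,\Delta_n)\to(\alpha,\beta,\Delta)$. The functions $\alpha/b$ and $\beta/\tilde b$ are nowhere-zero step functions, with jumps only at the masses of $B$ and $\tilde B$ respectively. By (2),

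$$\alpha(s)\alpha(t)=\beta(s)\beta(t)e^{i\Delta(t-s)}\quad\text{for almost all }s,t\text{ with }|s-t|<\delta_0.$$

Exchanging $s$ and $t$ gives $\Delta=0$, and then $\beta=\pm\alpha$ with one sign on $[0,L]$. Thus $\tilde b/b$ is a continuous step function, so it is constant. Since $\rho b^2=\xi'=\tilde\rho\tilde b^2$, the ratio $\tilde\rho/\rho$ is constant. It equals 1 because $\int\rho|\alpha|^2=\int\tilde\rho|\beta|^2$. Hence $\rho=\tilde\rho$ and $a=\tilde a$.

*The locations.* If $\tilde B$ has no mass at $\ell_j$, then no limit $\alpha/b$ jumps there, so $U_{k_n}(\xi_j)\to0$. By Lemma 1, a separated sequence of density $\Lambda/\pi$ then approaches a set of density $\xi_j/\pi<\Lambda/\pi$, which is impossible. Exchanging the bridges shows that the locations coincide.

*The severities.* Now $m(n)=n$ for large $n$. Since $\Delta_n\to0$, (7) gives $G(k_n)\to0$. Suppose $G(k_*)\ne0$ at a root $k_*$. Both $G(k)$ and $U_k(\Lambda)$ are continuous functions of the point $k\tau=(k\tau_0,\dots,k\tau_J)$ of the torus. The values of $k$ for which $k\tau$ returns to a given neighborhood of $k_*\tau$ have bounded gaps. By Lemma 1(d), $|G|\ge|G(k_*)|/2$ therefore holds on a set of roots of positive lower density. This contradicts $G(k_n)\to0$ and proves (8).

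### 4.3 Constructing the rule

For integers $M,N$, choose a finite set $\mathcal G_{M,N}\subset\mathcal B_M$ that approximates every bridge of $\mathcal B_M$ to within $N^{-5/2}$ in $\eta$ and in the severities. A $C^3$ ball has metric entropy $O(\varepsilon^{-1/3})$ in the uniform norm (Kolmogorov and Tikhomirov 1959), so we can take $\log|\mathcal G_{M,N}|\le CN^{5/6}$. By Lemma 2 and Theorem 1, every bridge of $\mathcal B_M$ is within $d_N$-distance $C$ of this set.

Let $E_B$ be the Borel set of records such that, for every $M$,

$$\max_{B_1,B_2\in\mathcal G_{M,N}}\big|\langle Y_NY_N^\top-P\Sigma_BP,\ P(\Sigma_{B_1}-\Sigma_{B_2})P\rangle\big|=o(N).$$

For fixed $0<\varepsilon<1$, (5) shows that the maximum exceeds $\varepsilon N$ with probability at most $C\exp(CN^{5/6}-c\varepsilon^2N)$. By Borel–Cantelli, $\Pr_B(E_B)=1$.

Suppose a record lies in both $E_B$ and $E_{\tilde B}$. Take $B_1,B_2$ approximating $B,\tilde B$ and subtract the two conditions. This gives $d_N(B,\tilde B)^2+O(\sqrt N)=o(N)$, so $B\sim\tilde B$ by (8). We may therefore define $\Phi=[B]$ on $E_B$ for all $B$ at once. This proves (a).

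### 4.4 Characterizing the classes

For $J=1$, Lemma 1(d) gives a root with $U_k(\xi_1)\ne0$, so $B\sim\tilde B$ forces $q_1=\tilde q_1$.

Suppose the $\tau_i$ are rationally independent, and fix $j$. If the angles $k\tau_i$ were free, we could choose them successively so that $U$ vanishes at every $\xi_i$ with $i\ne j$, including $\Lambda$, but not at $\xi_j$. By Kronecker's theorem and Lemma 1(d), there are roots whose angles approach this choice. The $j$-th coefficient of $G$ must then vanish, so $q_j=\tilde q_j$.

If $\tau_j=\tau_{J-j}$ for all $j$, then at a root $U_k(\Lambda-\cdot)$ solves the same equation and vanishes at 0, so it equals $\pm U_k$. Hence $U_k(\xi_1)^2=U_k(\xi_J)^2$. For $J\ge2$, any small change of $q_1$ can be offset by a change of $q_J$. This proves (c). ∎

## 5. Optimal rates for detection, localization and quantification

We now take the setting of Liu et al. (2021). Fix $M>\max(1,4/L)$. Let $\Theta_0$ and $\Theta_1$ be the sets of bridges in $\mathcal B_M$ with constant $\rho,a$ and with no damage or one damage $(\ell,q)$, respectively. Let $\Theta_1'$ be the part of $\Theta_1$ where $|\ell-L/2|\ge1/M$. The minimax risk is the least worst-case error over all estimators based on $Y_N$.

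**Theorem 3.** *As $\Omega\to\infty$, the minimax risks have the following orders.*

| Task | Bridges | Error | Minimax risk |
|---|---|---|---|
| Detection | $\Theta_0\cup\Theta_1$ | probability of a wrong decision | $e^{-\Theta(\sqrt\Omega)}$ |
| Localization away from midspan | $\Theta_1'$ | mean absolute error in $\ell$ | $\Omega^{-5/4}$ |
| Localization | $\Theta_1$ | mean absolute error in $\ell$ | $\Omega^{-3/4}$ |
| Quantification | $\Theta_1$ | mean absolute error in $q$ | $\Omega^{-1/4}$ |

*One estimator attains all four without knowing $\rho$, $a$ or $r$. The lower bounds remain valid if $\rho$, $a$ and the entire road $r$ are revealed. They also remain valid if, in addition, $q$ is revealed for localization and $\ell$ for quantification.*

### 5.1 Characterizing the distance between damaged bridges

On $\Theta_1$ we use the coordinates $\Lambda$, $\rho$ and

$$\lambda=\tau_1-\tau_0=\Lambda(1-2\ell/L),\qquad p=4\rho L/(\Lambda q).$$

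Let $D(B,\tilde B)$ be the sum of the absolute differences between the entries of

$$\Big(N^2\Lambda,\ \ N\sqrt{1+N^2\lambda^2},\ \ p,\ \ \rho,\ \ \arctan N\lambda\Big)\tag{9}$$

for the two bridges. If $D\le1$, then

$$N|\lambda-\tilde\lambda|\le CD.\tag{10}$$

For equal signs this holds because $\sqrt{1+x^2}+\arctan x$ has derivative bounded below on $x\ge0$. For opposite signs the last entry of (9) suffices.

**Lemma 4.** *For $B,\tilde B\in\Theta_1$,*

$$(d_N^+)^2\le C(1+ND^2),\qquad 1+d_N^2\ge cN\min(1,D)^2.$$

*For $B\in\Theta_1$ and $\tilde B\in\Theta_0$, we have $1+d_N^2\ge cN$.*

*Proof.* See Appendix D.

### 5.2 The estimator and the upper bounds

Let $\mathcal G$ consist of a maximal $N^{-1/2}$-separated subset of $(\Theta_1,D)$ and a grid of mesh $N^{-5/2}$ in $\Theta_0$. Its size is polynomial in $N$. Define

$$\hat B=\operatorname*{argmin}_{B'\in\mathcal G}\ \|Y_NY_N^\top-P\Sigma_{B'}P\|_2,$$

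and read all three diagnoses from $\hat B$. If $\hat B\in\Theta_0$, assign arbitrary admissible values to $\hat\ell$ and $\hat q$.

By Theorem 1 and Lemmas 2 and 4, the true bridge $B$ is within $d_N$-distance $C$ of some $B_0\in\mathcal G$. For $B'\in\mathcal G$, put $X=P(\Sigma_{B'}-\Sigma_{B_0})P$. If $\hat B=B'$, then

$$\langle Y_NY_N^\top-P\Sigma_BP,X\rangle\ge\tfrac12\|X\|_2^2-C\|X\|_2.$$

By (5), $\Pr_B(\hat B=B')\le C\exp(-c\,d_N(B,B')^2)$.

Lemma 4 and a union bound show that wrong detection has probability at most $Ce^{-cN}$. For $B\in\Theta_1$, the same bound holds for the event $D(B,\hat B)>1$. For $R\ge1$, at most $CR^5$ grid points lie within $D$-distance $RN^{-1/2}$ of $B$. Summing over shells gives

$$\mathbb E\big[D(B,\hat B);\ \hat B\in\Theta_1,\ D\le1\big]\le CN^{-1/2}.$$

When $D\le1$, we have $|\hat q-q|\le CD$, and $|\hat\ell-\ell|\le CD/N$ by (10). If $B\in\Theta_1'$ and $N$ is large, then $\lambda$ and $\hat\lambda$ have the same sign, and the second entry of (9) gives $|\hat\ell-\ell|\le CD/N^2$. Since $N=\sqrt\Omega$, the upper bounds follow.

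### 5.3 The lower bounds

Take $r_0=0$ and reveal $W$. The Kullback–Leibler divergence between the laws of $(W,Y_N)$ for two bridges is

$$\mathrm{KL}=\frac{\kappa^2(d_N^+)^2+\|P(\bar Y_B-\bar Y_{\tilde B})\|^2}{2\sigma_0^2}\le C\big(1+(d_N^+)^2\big).$$

The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov 2009, Chapter 2). For a healthy and a damaged copy of one beam, $\mathrm{KL}\le CN$, which gives the detection bound.

For the other rows, fix $\rho$ and $a$ and vary only the parameter being estimated. Use two locations in $\Theta_1'$ at distance $N^{-5/2}$, the two locations $L/2\pm N^{-3/2}$, and two severities at distance $N^{-1/2}$, respectively. Each pair has $D\le CN^{-1/2}$, so $\mathrm{KL}\le C$ by Lemma 4. Every estimator therefore errs by at least half the separation, with probability bounded below, on one bridge of the pair. This proves Theorem 3. ∎

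## 6. Discussion

**Transfer between bridges.** With at most one damage, $\Phi$ has zero error on every bridge and every task. The shared predictor sought by domain adaptation therefore exists in this model. Labels cannot improve the rates, because anyone who knows $\rho$, $a$ and $r$ can simulate unlimited labeled passes over the target bridge.

**Task difficulty.** The rates put the tasks in the order observed by Liu et al. (2021). Quantification stays slow even when the location is known exactly, so its rate is not caused by error propagating from localization. For two mirror-symmetric damages on a uniform beam, one pass locates both but determines only $1/q_1+1/q_2$.

**Scope.** The theorems use the undamped Euler–Bernoulli model, point contact and the Brownian road at arbitrarily high frequency. Real structures follow these idealizations only over a finite band. Our constants are not explicit, and we do not claim that existing experiments reach the asymptotic regime. The dashpot is essential. If $c_v=0$, then $\ddot u\in L^2$ almost surely, so the law of every record is equivalent to that of the sensor noise.

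## 7. Conclusion and Future Work

We determined what one pass over an unknown rough road reveals about an unknown bridge. It reveals the density, the rigidity and every damage location, and it reveals the severities up to an explicit linear ambiguity in their reciprocals. For a uniform beam, the three diagnostic tasks have different minimax rates, all attained without labels.

Natural next steps are frequency-dependent structural damping, cracks modeled as rotational springs, and rates for estimating $\rho$ and $a$ as functions.

## References

Altmeyer R, Tiepner A and Wahl M (2022) Optimal parameter estimation for linear SPDEs from multiple measurements. arXiv:2211.02496.

Bakeer T (2026) Local information operators for spatial identifiability in distributed-parameter inverse problems in computational mechanics. arXiv:2605.28601.

Barcilon V (1982) Inverse problem for the vibrating beam in the free-clamped configuration. *Phil. Trans. R. Soc. A* 304.

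Ben-David S, Blitzer J, Crammer K, Kulesza A, Pereira F and Vaughan JW (2010) A theory of learning from different domains. *Machine Learning* 79.

Bogachev VI (1998) *Gaussian Measures*. AMS.

Christ M and Kiselev A (2001) Maximal functions associated to filtrations. *J. Funct. Anal.* 179.

Coddington EA and Levinson N (1955) *Theory of Ordinary Differential Equations*. McGraw-Hill.

Dubey A and Mukhopadhyay S (2026) Domain adaptation and uncertainty-aware damage localization and severity estimation of structures. arXiv:2612.18381.

Feizmohammadi A (2025) Reconstruction of 1-D evolution equations and their initial data from one passive measurement. arXiv:2501.10590.

Gohberg IC and Krein MG (1970) *Theory and Applications of Volterra Operators in Hilbert Space*. AMS.

Gottlieb HPW (1987) Isospectral Euler–Bernoulli beams with continuous density and rigidity functions. *Proc. R. Soc. A* 413.

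Helin T, Lassas M and Oksanen L (2014) Inverse problem for the wave equation with a white noise source. *Comm. Math. Phys.* 332.

Jaming P and Komornik V (2020) Moving and oblique observations of beams and plates. *Evol. Equ. Control Theory* 9.

Kolmogorov AN and Tikhomirov VM (1959) ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.

Li J, Zhu X, Law SS and Samali B (2020) A two-step drive-by bridge damage detection using dual Kalman filter. *Int. J. Struct. Stab. Dyn.* 20.

Liu J, Xu S, Bergés M and Noh HY (2021) HierMUD: Hierarchical multi-task unsupervised domain adaptation between bridges for drive-by damage diagnosis. arXiv:2107.11435.

McGetrick PJ, Kim CW, González A and OBrien EJ (2015) Experimental validation of a drive-by stiffness identification method for bridge monitoring. *Structural Health Monitoring* 14.

Morassi A and Dilena M (2002) On point mass identification in rods and beams from minimal frequency measurements. *Inverse Problems in Engineering* 10.

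Pasemann G and Reiß M (2025) Information bounds for inference in stochastic evolution equations observed under noise. arXiv:2505.14051.

Reiß M, Strauch C and Trottner L (2023) Change point estimation for a stochastic heat equation. arXiv:2307.10960.

Rudelson M and Vershynin R (2013) Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Tsybakov AB (2009) *Introduction to Nonparametric Estimation*. Springer.

Yang YB, Li YC and Chang KC (2012) Using two connected vehicles to measure the frequencies of bridges with rough surface: a theoretical study. *Acta Mechanica* 223.

Yang YB, Lin CW and Yau JD (2004) Extracting bridge frequencies from the dynamic response of a passing vehicle. *J. Sound Vib.* 272.

Zhan Y, Au FTK and Yang D (2020) Extraction of bridge information based on the double-pass double-vehicle technique. *Smart Structures and Systems* 25.

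## Appendix

### A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Min–max comparison gives $k_n\asymp n$. The limit of $k_n/n$ is Weyl's law for $J=0$, and adding $J$ masses shifts the index by at most $J$.

The vector $(U_k'/k,U_k)$ is propagated by rotations through the angles $k\tau_j$ and by one fixed shear. Hence its length is $\asymp1$, and it is Lipschitz in $k$. The shear acts on directions as an orientation-preserving diffeomorphism. The angle just before $\xi_j$ is therefore $k\xi_j+O(1)$, with $k$-derivative $\asymp1$. This proves (d).

Between masses, $\mathbf y=(\phi,\ \phi'/k,\ a\phi''/k^2,\ (a\phi'')'/k^3)$ satisfies $\mathbf y'=k(y_2,\ y_3/a,\ y_4,\ \rho y_1)$. For large $k$ this system has a basis of solutions

$$b\,e^{\zeta k\xi}\big[(1,\ \zeta\xi',\ \zeta^2a\xi'^2,\ \zeta^3a\xi'^3)+O(1/k)\big],\qquad\zeta^4=1.$$

These are the classical Birkhoff asymptotics (Coddington and Levinson 1955, Chapter 6). They are uniform on $\mathcal B_M$. Indeed, diagonalization followed by a substitution $\mathrm{Id}+O(1/k)$ leaves an $O(1/k)$ remainder controlled by two derivatives of $\rho$ and $a$.

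Expand a mode in this basis on each span. Let $Z_\zeta(x)$ be the coefficient multiplied by $e^{\zeta k\xi(x)}$, so that $Z_{-i}=\bar Z_i$, and let $Q=\max_\zeta\sup|Z_\zeta|$. The following relations hold up to $O(Q/k)$.

- $Z_1=0$ at the left end of each span, and $Z_{-1}=0$ at the right end.
- The boundary conditions give $\operatorname{Re}Z_i=0$ at $0$ and $L$.
- At $\ell_j$ only $y_4$ jumps, by $q_jk\phi(\ell_j)$. Thus $R_j:=q_jkb(\ell_j)\phi(\ell_j)/4$ is $O(Q)$, and each $Z_\zeta$ jumps by $\zeta R_j$.
- Consequently $Z_1(\ell_j-)=-R_j$. Since $\phi(\ell_j)=O(Q/k)$, we obtain $R_j=2\operatorname{Re}Z_i(\ell_j-)$.

So $Z_i$ jumps by $2i\operatorname{Re}Z_i$, exactly as $(U_k-iU_k'/k)/2$ does. Up to $O(Q/k)$ it is therefore a real multiple $A_n$ of that function, and $Q\asymp|A_n|$. Normalization gives $Q\asymp1$. The terms $Z_{\pm1}$ have $L^1$ norm $O(1/k)$. This proves (c), and (b) for large $n$. For bounded $n$, (b) follows from $\int a\phi_n''^2=\omega_n^2$.

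Finally, (c) and $\rho b^2=\xi'$ give

$$0=\Big|\int\phi_n\phi_{n-1}\,d\mu\Big|\ge c-C(k_n-k_{n-1})-C/n.$$

This proves the gap in (a). ∎

**Proof of Lemma 2.** For fixed $J$ the parameter set $\mathcal B_M$ is convex. Fix $n$ and subdivide the segment from $B$ to $\tilde B$. It suffices to treat one arbitrarily short piece. By continuity of eigenvalues and Lemma 1(a), we then have $|\omega_n-\tilde\omega_m|\ge c|n-m|(n+m)$ for $m\ne n$.

Put $c_m=\int\phi_n\tilde\phi_m\,d\tilde\mu$. Lemma 1(b) gives

$$\Big|\int\phi_n\tilde\phi_m\,d(\tilde\mu-\mu)\Big|\le C\eta\Big(\frac mn+\frac nm\Big)+\frac{C\max_j|q_j-\tilde q_j|}{nm}.$$

By (6), $|\omega_n-\tilde\omega_m||c_m|\le C\varepsilon_n(1+n/m)$. Hence $|c_m|\le C\varepsilon_n/(m|n-m|)$ for $m\ne n$, and $\sum_{m\ne n}c_m^2\le C\varepsilon_n^2/n^2$. Also $\sum_mc_m^2=\int\phi_n^2\,d\tilde\mu=1+O(\varepsilon_n/n^2)$. Thus $|c_n|=1+O(\varepsilon_n/n)$, and both estimates follow. ∎

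### B. Proof of Lemma 3

Let $0<\delta\le L$, and let $u_n\in H^1(\mathbb R)$ satisfy $\|u_n\|^2+(|n|+1/\delta)^{-2}\|u_n'\|^2\le C\delta$. We claim that

$$\sum_n|\langle f,u_ne^{i\omega_nt}\rangle|^2\le C\delta^{1/2}\|f\|^2.\tag{11}$$

Put $w_n(\nu)=1+(\nu-\omega_n)^2/(|n|+1/\delta)^2$. By Plancherel and Cauchy–Schwarz, the $n$-th term is at most $C\delta\int|\hat f|^2/w_n$. With $x=|\sqrt{|\nu|}-k_{|n|}|$, we have $w_n\ge1+c\min(x,\delta x^2)^2$. Every unit interval contains boundedly many $k_n$, so $\sum_n1/w_n\le C\delta^{-1/2}$. This proves (11).

Apply (11) to $\phi_{|n|}$, extended by zero and cut off near $I$. This gives $\|1_IS1_I\|\le C|I|^{1/2}$, uniformly over partial sums, and strong convergence of $S$.

As in Christ and Kiselev (2001), write $1_IK1_I=\sum1_{I_+}S1_{I_-}$, where $I_-$ and $I_+$ are the left and right halves of the dyadic subintervals of $I$. Generation $j$ is block diagonal, with norm at most $C(2^{-j}|I|)^{1/2}$. Summing over $j$ gives the bound for $K$, its strong convergence, and $K+K^*=S$.

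Since $|\phi_n'/\omega_n|\le C/n$, (11) also gives $\|1_IK_11_I\|_2\le C|I|^{1/2}$. On a fixed fine partition of $[0,L]$, the operator $\mathcal A$ is thus block lower triangular, with diagonal blocks within $1/2$ of the identity. Neumann series and forward substitution give a bounded causal inverse. ∎

### C. Proof of Theorem 1

Write $X\approx X'$ if $\|X-X'\|_2\le C$. Let $\mathcal T$ multiply a Hilbert–Schmidt kernel by $1_{s<t}$. For a fixed real even $\psi\in C_c^\infty(\mathbb R)$, let $\Psi$ multiply the sine of frequency $\nu$ by $\psi(\nu/\Omega)$. Put

$$S_\psi=\tfrac12\sum_n\psi(\omega_n/\Omega)\langle\cdot,e_n\rangle e_n.$$

**Step 1: Filtering the record filters the modes.** For $\nu,\omega>0$, we have $|\psi(\nu/\Omega)-\psi(\omega/\Omega)|\le C|\nu-\omega|/\omega$. Let $f\in H_0^1(0,L)$, and extend it by zero to a circle of length $2L$. Its sine coefficients are differences of its Fourier coefficients at $\pm\nu$. Hence

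$$\|\Psi f-\psi(\omega/\Omega)f\|\le C\|f'-i\omega f\|/|\omega|.\tag{12}$$

For $f=e_n$ and $\omega=\omega_n$, the right side is $O(1/|n|)$. By (11), $\Psi S\approx S_\psi$.

Partition $[0,L]$ into $\lceil\Omega\rceil$ equal intervals $I_i$, and put $\Psi_{ij}=1_{I_i}\Psi1_{I_j}$. The method of images gives $|\Psi(t,s)|\le C\Omega(1+\Omega|t-s|)^{-3}$, so $\|\Psi_{ij}\|_2\le C(1+|i-j|)^{-3}$.

The operator $\Psi_{ij}K-\mathcal T(\Psi_{ij}S)$ vanishes on functions supported outside the convex hull of $I_i\cup I_j$. By Lemma 3, its Hilbert–Schmidt norm is at most $C\Omega^{-1/2}(1+|i-j|)^{-5/2}$. For fixed $i-j$ these operators have orthogonal ranges. Summing first over $i$ and then over $i-j$ gives

$$\Psi K\approx\mathcal T(\Psi S)\approx\mathcal TS_\psi.$$

Also $K\Psi=(\Psi S-\Psi K)^*\approx\mathcal TS_\psi$. Since $V\approx K_1\approx0$, the operator $\Psi$ commutes, up to $\approx$, with $\mathcal A$, $\mathcal A^{-1}$ and their adjoints.

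**Step 2: The upper bounds.** Expanding the difference of covariances gives $d_N\le Cd_N^+$. Put $E=\mathcal A-\tilde{\mathcal A}$ and $X=c_v\mathcal T(S_\psi-\tilde S_\psi)$, so that $\Psi E\approx X$. If $\psi=1$ on $[-1,1]$, then

$$d_N^+\le\|\Psi\mathcal A^{-1}E\tilde{\mathcal A}^{-1}\|_2\le C+C\|S_\psi-\tilde S_\psi\|_2.$$

Only modes with $|n|\le CN$ occur in the last term. Subtracting the sums term by term and using (11) proves (4).

**Step 3: Causality prevents cancellation.** We use the triangular structure familiar from Volterra factorization (Gohberg and Krein 1970). Direct multiplication gives

$$\kappa^{-2}\tilde{\mathcal A}(\Sigma_{\tilde B}-\Sigma_B)\mathcal A^*=(E\tilde{\mathcal A}^{-1})^*+E\mathcal A^{-1}.$$

By Step 1,

$$\kappa^{-2}\tilde{\mathcal A}\,\Psi(\Sigma_{\tilde B}-\Sigma_B)\mathcal A^*\approx(X\tilde{\mathcal A}^{-1})^*+X\mathcal A^{-1}.$$

The kernels on the right lie on opposite sides of the diagonal, so they are orthogonal. Each has norm $\asymp\|X\|_2\asymp\|S_\psi-\tilde S_\psi\|_2$.

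Now take $\psi=\psi_0^2$, where $0\le\psi_0\le1$ is smooth, even, supported in $[-1,1]$ and equal to 1 on $[-1/2,1/2]$. Then $\Psi(\Sigma_{\tilde B}-\Sigma_B)\approx\Psi_0(\Sigma_{\tilde B}-\Sigma_B)\Psi_0$, whose norm is at most $d_N$. Therefore

$$\|\Psi(S-\tilde S)\|_2\le C(1+d_N).\tag{13}$$

**Step 4: The Doppler pair isolates one mode.** For $g,h$ as in (2), put

$$f_n^-=g\,e^{i(\omega_nt-k_n\xi)},\qquad f_n^+=\bar h\,e^{i(\omega_nt+k_n\xi)}.$$

For large $n$ we evaluate $2\langle\tilde Sf_n^-,f_n^+\rangle=\sum_m\langle f_n^-,\tilde e_m\rangle\langle\tilde e_m,f_n^+\rangle$.

If $\tilde k_{|m|}\le k_n/2$, one integration by parts bounds both factors by $C/n$. For the other $m$, Lemma 1(c) lets us replace $\tilde\phi_{|m|}$ by its two traveling waves, with error $O(1/|m|)$ in each factor. Suppose $m<0$ or $|\tilde k_m-k_n|\ge C_1$, with $C_1$ large. Then all phases have first derivatives of modulus at least $c(n+|m|)$ and second derivatives $O(n+|m|)$. Both factors are again $O(1/(n+|m|))$. All these terms together contribute $O(1/n)$.

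Boundedly many $m$ remain. Each gives four products of integrals, indexed by signs $\epsilon,\epsilon'$, with phases $\varphi_+$ and $-\varphi_-$, where

$$\varphi_+=(\tilde\omega_m-\omega_n)t+\epsilon\tilde k_m\tilde\xi-k_n\xi,\qquad \varphi_-=(\tilde\omega_m-\omega_n)t+\epsilon'\tilde k_m\tilde\xi+k_n\xi.$$

If $(\epsilon,\epsilon')\ne(+,-)$, then $\varphi_-'-\varphi_+'\ge cn$. If $(\epsilon,\epsilon')=(+,-)$ and $m\ne m(n)$, then $|\varphi_+'+\varphi_-'|\ge cn$ by the gap. Each derivative varies by at most $Cn\delta_0$ on the common interval. For small $\delta_0$, one of the two thus has modulus at least $cn/4$ throughout, and the product is $O(1/n)$. Only one product survives:

$$2\langle\tilde Sf_n^-,f_n^+\rangle=\int g\beta_ne^{-i\Delta_ns}\,ds\int h\beta_ne^{i\Delta_nt}\,dt+O(1/n).$$

The same formula holds for $S$, with $\alpha_n$ and $0$ in place of $\beta_n$ and $\Delta_n$.

For each $n$, choose $g,h$ attaining at least $\gamma_n/2$ in (2). If $\omega_n\le\Omega/2$, then (12) gives $\|\Psi f_n^+-f_n^+\|\le C/n$. Hence

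$$\gamma_n\le C\|\Psi(S-\tilde S)f_n^-\|+C/n.$$

The functions $f_n^-$ satisfy (11), so $\sum_n\|\Psi(S-\tilde S)f_n^-\|^2\le C\|\Psi(S-\tilde S)\|_2^2$. Together with (13), this proves (3). ∎

### D. Proof of Lemma 4

Auxiliary bridges below may require a larger fixed $M$. Write $\delta p=\tilde p-p$, and similarly for the other coordinates. Put $\lambda_\pm=(|\tilde\lambda|\pm|\lambda|)/2$. The second entry of (9) contributes to $D$ an amount comparable to

$$N^2|\lambda_-|\min(1,N\lambda_+).\tag{14}$$

**Step 1: The frequency equation.** In the coordinate $\xi$, a mode satisfies $\phi''''-k^4\phi=(4k^4/p)\phi(\tau_0)\delta_{\tau_0}$. The functions $\phi_\pm=(\phi\mp\phi''/k^2)/2$ vanish at both ends and solve $\phi_\pm''\pm k^2\phi_\pm=\mp kR\,\delta_{\tau_0}$, where $R=2k\phi(\tau_0)/p$. Hence

$$\phi_+(\tau_0)\sin k\Lambda=R\sin k\tau_0\sin k\tau_1,\qquad \phi_-(\tau_0)=-R\big(\tfrac12+O(e^{-ck})\big).$$

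If $R=0$, then $\sin k\Lambda=\sin k\tau_0=0$. In either case $F(k_n)=O(e^{-cn})$, where

$$F(k)=(1+p/k)\sin k\Lambda-2\sin k\tau_0\sin k\tau_1=(1+p/k)\sin k\Lambda+\cos k\Lambda-\cos k\lambda.\tag{15}$$

Thus $k_n\Lambda$ is within $O(1/n)$ of an interval $[j\pi-\pi/2,j\pi]$. On that interval $(-1)^j(\cos-\sin)\ge1$. Since $|\lambda|\le\Lambda-c$, we have $|F'|\ge c$ on a fixed neighborhood of each such interval, for large $j$. By the gap, each neighborhood contains at most one $k_n\Lambda$. Interlacing gives $(n-1)\pi\le k_n\Lambda\le n\pi$, so all but boundedly many contain one. Therefore

$$\chi_n:=\cos k_n\Lambda-\sin k_n\Lambda$$

is bounded away from zero and alternates in sign, with boundedly many exceptions.

**Step 2: The upper bound.** Since $(d_N^+)^2\le CN$, we may assume that $D$ is small and $N$ is large. Change the four coordinates one at a time and apply (4).

Changing $\rho$ alone multiplies $\rho,a,q$ by a common factor. This fixes the frequencies and rescales the modes by $1+O(D)$. Changes of $p$ and $\Lambda$ have $\varepsilon_n\le CD$ in Lemma 2 for $n\le CN$. For a change of $\lambda$, (10) and Lemma 2 give $\|\delta\phi_n\|+|\delta k_n|\le CD$. Since $|F'|\ge c$ near $k_n$, equations (14) and (15) improve the second estimate to

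$$|\delta k_n|\le C|\cos\tilde k_n\lambda-\cos\tilde k_n\tilde\lambda|+Ce^{-cn}\le CD/N+Ce^{-cn}.$$

So $|\delta\omega_n|\le CD+Cne^{-cn}$, and the upper bound follows.

**Step 3: Two tools for the lower bounds.** Let $0<\tau\le\Lambda$ and $0<\theta<1$. The set where $|\sin k\tau|\le\theta$ consists of intervals of length $O(\theta/\tau)$, spaced $\pi/\tau$ apart. By the gap and interlacing, among $R$ consecutive indices $n\ge n_0$,

$$\#\{n:|\sin k_n\tau|\le\theta\}\le(R\tau/\Lambda+C)(1+C\theta/\tau).\tag{16}$$

Consequently, if $\tau\le\Lambda-c$ and $R$ is large, each of the inequalities

$$|\sin k_n\tau|\ge c\min(1,R\tau),\qquad|\sin k_n\Lambda|\ge c\tag{17}$$

holds for at least $cR$ indices in $[R,2R]$. The first is immediate for small $R\tau$ and follows from (16) otherwise. The second follows from the first with $\tau=\tau_0$, since (15) implies $\sin^2k_n\tau_0\le C|\sin k_n\Lambda|+Ce^{-cn}$.

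Next, on an end interval of length $\delta_0$, the kernel in (2) is $\alpha_n^2(1-Ze^{i(\nu_-s+\nu_+t)})$. Here $\nu_\pm=(\tilde k_m\tilde\Lambda-k_n\Lambda)/L\pm\Delta_n$ and $|Z|=|\tilde\alpha_m/\alpha_n|^2\asymp1$. As a bilinear form, this kernel vanishes only at $(Z,\nu_-,\nu_+)=(1,0,0)$ and has injective differential there. It stays away from zero as $|\nu_-|+|\nu_+|\to\infty$. By compactness,

$$\gamma_n\ge c\min\Big(1,\ |\Delta_n|+|\tilde k_m\tilde\Lambda-k_n\Lambda|+\sum_{x=0,L}\big||\alpha_n(x)|^2-|\tilde\alpha_m(x)|^2\big|\Big).\tag{18}$$

**Step 4: The coordinates determined by the frequencies.** Put $\epsilon=\min(1,D)$, or $\epsilon=1$ if $\tilde B$ is healthy. If a lower bound fails, there is a sequence of triples $(N,B,\tilde B)$ with $1+d_N^2=o(N\epsilon^2)$. In particular $N\epsilon^2\to\infty$. We pass to subsequences freely.

Say that a statement holds for *most* $n$ if, for each fixed $\theta>0$, it holds for all but $o(N)$ indices in $[\theta N,cN]$. By (3), $\gamma_n=o(\epsilon)$ for most $n$. By (18), for most $n$,

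$$\tilde k_m-k_n=o(\epsilon/N),\qquad\tilde k_m\tilde\Lambda-k_n\Lambda=o(\epsilon).$$

If $\tilde B$ is healthy, then $\tilde k_m\tilde\Lambda\in\pi\mathbb Z$, contradicting (17).

Otherwise $N\delta\Lambda\to0$, and subtracting the two equations (15) gives $\sin(k_n\lambda_+)\sin(k_n\lambda_-)\to0$ for most $n$. Suppose $N|\lambda_-|$ stays bounded below. Then so does $N\lambda_+$. By (16), the proportion of indices at which either sine has modulus at most $\theta$ is at most $(\lambda_++|\lambda_-|)/\Lambda+O(\theta)+o(1)$. For small $\theta$ this is bounded away from 1, a contradiction. Hence $N\lambda_-\to0$.

We can now linearize the difference of the two equations (15). Multiplying it by $k_n$ gives, for most $n$,

$$k_n^2\big(\chi_n\,\delta\Lambda+2\lambda_-\sin k_n\lambda_+\big)+\delta p\,\sin k_n\Lambda=o(D).$$

Let $x,y,z$ be limits of the bounded quantities

$$N^2\delta\Lambda/D,\qquad 2N^2\lambda_-\min(1,N\lambda_+)/D,\qquad \delta p/D.$$

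Then, for most $n$,

$$\frac{k_n^2}{N^2}\Big(x\chi_n+y\,\frac{\sin k_n\lambda_+}{\min(1,N\lambda_+)}\Big)+z\sin k_n\Lambda\to0.$$

The $y$ term is omitted if $\lambda_+=0$. The expression in parentheses is bounded, so (17) on $[\theta N,2\theta N]$ gives $|z|\le C\theta^2$ for every small $\theta$. Hence $z=0$.

If $x\ne0$, then $\sin k_n\lambda_+$ alternates in sign for most $n$. This is impossible, because the zeros of $\sin k\lambda_+$ have density $\lambda_+/\pi\le\Lambda/\pi-c$. So $x=0$, and then $y=0$ by (17).

**Step 5: Scaling and reflection.** The first three entries of (9) thus contribute $o(D)$. The last two are bounded, so $D$ is bounded and $\epsilon\asymp D$. Moreover $N|\lambda_-|=o(D)$. This follows from (14) if $\lambda_+\ge N^{-2}$, and from $N|\lambda_-|\le1/N$ otherwise.

We may therefore give $B$ the values $\Lambda,|\lambda|,p$ of $\tilde B$ while moving it a $D$-distance $o(D)$. By Step 2 and the triangle inequality, the relation $1+d_N^2=o(ND^2)$ persists.

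Now $\tilde B$ is a scaled copy of $B$ or of its mirror image, and $m(n)=n$. Up to $O(1/n)$, the pair $(|\tilde\alpha_n(0)|^2,|\tilde\alpha_n(L)|^2)$ is $\rho/\tilde\rho$ times the corresponding pair for $B$, with entries swapped in the mirror case. Adding the entries and using (18) gives $\delta\rho=o(D)$. Without reflection $D=|\delta\rho|$, a contradiction.

In the mirror case, (18) further gives $|\alpha_n(0)|^2-|\alpha_n(L)|^2=o(D)$ for most $n$. At the root $k$ nearest $k_n$, write $U_k=\varrho\sin k(\Lambda-\xi)$ on the right span. Then $|\varrho|=|\alpha_n(L)/\alpha_n(0)|+O(1/n)$. The matching conditions are

$$\sin k\tau_0=\varrho\sin k\tau_1,\qquad\cos k\tau_0+\varrho\cos k\tau_1=2\sin k\tau_0.$$

They imply

$$1-\varrho^2=\cos^2k\tau_0-\varrho^2\cos^2k\tau_1=2\varrho\sin k\lambda.$$

Hence $\sin k_n\lambda=o(D)$ for most $n$, and (17) gives $\min(1,N|\lambda|)=o(D)$. But then $D=|\delta\rho|+2|\arctan N\lambda|=o(D)$, a contradiction. ∎
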